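\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\Pn}{\widehat{\mathbb{P}}_n}
\newcommand{\Dw}{\widehat{\mathbb{D}}_w}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Reweighting and Regularization Mitigate Unbounded Poisoning Attacks: Optimal Wasserstein Guarantees in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We certify the clean loss of a model trained on $n$ records in $\R^p$, a fraction $\beta$ of which are poisoned. Farokhi showed that Lipschitz regularization gives such a certificate, with a weight that grows with the Wasserstein distance between the poison and the clean distribution. We remove this dependence by reweighting the records in polynomial time. For any model class and any adaptive attack, poisoning then adds $O(\beta(\tau+\sigma\log(e/\beta)+\sigma\sqrt p\,n^{-1/p}))$ to the weight needed on clean data. Here, a clean record is a random vector with Poincar\'e constant $\sigma^2$ plus a perturbation of size about $\tau$, which covers all light-tailed distributions. No term of the underlying Wasserstein bound can be improved. For isotropic log-concave data, the large-sample cost is $O(\beta\log(1/\beta))$, whereas the best earlier efficient method pays an extra factor $\sqrt p$. For regression with $m$ nonlinear features, we obtain a dimension-free cost with a number of records polynomial in $m$, using a convex gradient penalty.
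\end{abstract}

\section{Introduction}
An attacker who controls a small share of a training dataset can steer the trained model by inserting records, altering features, or flipping labels~\cite{biggio}. A defender would therefore like a certificate, i.e., a number computed from the poisoned data that bounds the expected loss on clean data.

Farokhi~\cite{farokhi} obtained such a certificate from regularization. Suppose that $n$ records in $\R^p$ are drawn from a light-tailed mixture $(1-\beta)\PP+\beta\QQ$ of clean data and poison, and that the loss of model $\theta$ is $L(\theta)$-Lipschitz in the data. By~\cite[Theorem~2]{farokhi}, the minimum of the empirical loss plus $\rho L(\theta)$ bounds the clean loss of the minimizer, with high probability, if
\begin{align}\label{eq:old}
\rho=\zeta+\beta\,\W(\QQ,\PP).
\end{align}
Here, $\W$ is the Wasserstein distance and $\zeta$ is a sampling error, of order $n^{-1/p}$ for $p>2$. The second term is unknown to the defender, and the attacker can make it arbitrarily large. Later methods remove the dependence on $\QQ$ by filtering the data, but for general Lipschitz losses they pay a factor $\sqrt p$, even with unlimited Gaussian data~\cite{ngs24,pp24}.

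In this paper, we reweight the records so that they approximately satisfy a Poincar\'e inequality and then solve the same regularized problem. Theorem~\ref{thm:main} replaces~\eqref{eq:old} by
\begin{align}\label{eq:new}
\rho=\zeta+C\beta\big(\tau+\sigma\log(e/\beta)+\sigma\sqrt p\,n^{-1/p}\big)
\end{align}
for all $\beta\le0.49$, where $C$ is universal and $\sigma,\tau$ depend only on $\PP$. The result holds for every model class and every clean distribution admitted in~\cite{farokhi}, and against attackers who inspect the dataset. It also bounds the excess loss. For isotropic log-concave $\PP$, we have $\tau=0$ and $\sigma\le C$, so the factor $\sqrt p$ survives only in a term that vanishes as $n$ grows. Theorem~\ref{thm:lower} gives matching lower bounds.

Like the sampling error in~\eqref{eq:old}, the vanishing term is small only if $n$ is at least exponential in $p$. Theorem~\ref{thm:reg} avoids this for models that are linear in $m$ nonlinear features. Against mixture attacks, polynomially many records then give a poisoning cost of order $\beta^{1-1/(2t)}$, for any fixed $t$, measured against the Lipschitz constant and the mean of the predictor.

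Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} prepares two lemmas on Poincar\'e inequalities. Section~\ref{sec:main} proves~\eqref{eq:new}, Section~\ref{sec:reg} treats regression, Section~\ref{sec:examples} gives the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
The guarantee in~\cite{farokhi} builds on~\cite{mek,fg}. On clean data, the term $\zeta$ can be reduced to about $n^{-1/2}$ for structured model classes~\cite{skm,gao}. Any such uniform bound can be used in~\eqref{eq:new}.

Nietert, Goldfeld, and Shafiee~\cite{ngs23,ngs24} made Wasserstein distributionally-robust learning tolerate arbitrary outliers. For general Lipschitz losses, their efficient methods pay $\sqrt{p\beta}$, which is optimal if only the covariance is bounded. For log-concave data, an intractable estimator in~\cite{ngs24} attains $\sqrt p\,\beta\log(1/\beta)$. Pittas and Pensia~\cite{pp24} reach this rate in polynomial time in the isotropic case, which is the best efficient bound that we know of. The rate is listed in~\cite{ngs24} as optimal up to logarithms, but~\eqref{eq:logconcave} below shows that it is not. Better bounds are known for losses that depend on a few linear projections of the data~\cite{ngs24,pp24,ldd}. The recent filter in~\cite{xch} is analyzed under geometric restrictions on the attack.

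If computation is ignored, a dimension-free cost under concentration of measure already follows from minimum distance estimation~\cite{dl,ncg} or from minimizing trimmed losses~\cite{or}. These are non-convex problems. Our contribution is to attain this cost by convex programs of polynomial size.

Several ingredients have precedents. Comparing each record with a spread-out mixture of other records comes from~\cite{scv}, and optimizing a spectral gap over edge weights from~\cite{bdx}. Applying a Poincar\'e inequality to truncated functions goes back to~\cite{gm}, and squared sines are used for rounding in~\cite{korw}. Empirical covariances and gradient energies are compared in~\cite{pv} to estimate Poincar\'e constants, and gradient penalties are linked to Wasserstein robustness in~\cite{gck}. Kothari and Steinhardt~\cite{ks} derived sum-of-squares moment bounds for linear functions from the Poincar\'e inequality (see~\cite{stor} for log-concave distributions). Lemma~\ref{lem:sos} is a version for nonlinear features that keeps their gradients in the bound.

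\section{Wasserstein Distance and Poincar\'e Inequality}\label{sec:prelim}
Throughout, $C$ and $c$ denote positive universal constants that may change from line to line, while $C_0,C_1,C_2$ are fixed. We count solving a semidefinite program of polynomial size as polynomial time and ignore numerical precision.

Let $\|\cdot\|$ be any norm on $\R^p$, scaled so that $\|\cdot\|\le\|\cdot\|_2$, and let $\mathbb L$ be the set of $1$-Lipschitz functions for this norm. We use the Wasserstein distance in its dual form,
\begin{align*}
\W(\PP_1,\PP_2)=\sup_{f\in\mathbb L}\big(\E^{\PP_1}\{f\}-\E^{\PP_2}\{f\}\big).
\end{align*}
A random vector $X$ is \emph{$\sigma$-Poincar\'e} if $\Var f(X)\le\sigma^2\E\|\nabla f(X)\|_2^2$ for all locally Lipschitz $f$, where $\|\nabla f\|_2$ is read as the local Lipschitz constant. This property is preserved by Euclidean $1$-Lipschitz maps. It implies~\cite[Section~4.4]{bgl} that every Euclidean $1$-Lipschitz $f$, and thus every $f\in\mathbb L$, satisfies
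\begin{align}\label{eq:conc}
\Pr\{f(X)-\E f(X)>u\}\le3e^{-u/\sigma},\qquad u\ge0.
\end{align}

We need a discrete counterpart on the lattice $s\mathbb Z^p$. For a finitely supported $\nu\ge0$ and a function $g$ on the lattice, define
\begin{align*}
\mathcal E_\nu(g):=\sum_{k\sim l}\min\{\nu_k,\nu_l\}(g_k-g_l)^2,
\end{align*}
where the sum is over unordered pairs of nearest neighbours. This is increasing, concave, and positively homogeneous in $\nu$. The \emph{rounding} of $x\in\R^p$ is the following random lattice point. If $x_j=s(q+u)$ with $q\in\mathbb Z$ and $u\in[0,1)$, coordinate $j$ becomes $s(q+1)$ with probability $\alpha_j=\sin^2(\pi u/2)$ and $sq$ otherwise, independently over $j$. Rounding moves $x$ by at most $s\sqrt p$ in the Euclidean norm. The next two lemmas pass to the lattice and back with no loss in the dimension.

\begin{lemma}\label{lem:round}
Let $\nu$ be the law of the rounding of a bounded $\sigma$-Poincar\'e vector $X$. Then $\Var_\nu(g)\le A\,\mathcal E_\nu(g)$ for all $g$, where $A:=1+\pi^2\sigma^2/s^2$.
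\end{lemma}

\begin{proof}
Let $\nu^x$ be the law of the rounding of $x$. Let $D_jg$ be the difference of $g$ between the two values of coordinate $j$, the other coordinates being random, and set $V(x):=\sum_j\alpha_j(1-\alpha_j)\E^{\nu^x}\{(D_jg)^2\}$. Since $\alpha(1-\alpha)\le\min\{\alpha,1-\alpha\}$, we have $V(x)\le\mathcal E_{\nu^x}(g)$. The Efron--Stein inequality gives $\Var_{\nu^x}(g)\le V(x)$.

The function $h(x):=\E^{\nu^x}\{g\}$ is continuously differentiable, with $\partial_jh=(\pi/s)\sqrt{\alpha_j(1-\alpha_j)}\,\E^{\nu^x}\{D_jg\}$. Hence $\|\nabla h\|_2^2\le\pi^2V/s^2$, and
\begin{align*}
\Var_\nu(g)=\E\Var_{\nu^X}(g)+\Var h(X)\le A\,\E V(X)\le A\,\E\,\mathcal E_{\nu^X}(g)\le A\,\mathcal E_\nu(g),
\end{align*}
where the last step uses concavity.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $h$ be Lipschitz, let $z\in\R^p$, and let $g_k$ be the average of $h$ over the cube $Q_k:=z+k+[-s/2,s/2]^p$. Then $\mathcal E_\nu(g)\le2s^2\sum_k\nu_k\avg_{Q_k}\sum_j(\partial_jh)^2$.
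\end{lemma}

\begin{proof}
For $l=k+se_j$, we have $g_l-g_k=\int_0^s\avg_{Q_k+ue_j}\partial_jh\,\mathrm du$, and $Q_k+ue_j\subseteq Q_k\cup Q_l$. By Jensen's inequality,
\begin{align*}
\min\{\nu_k,\nu_l\}(g_k-g_l)^2\le s^2\big(\nu_k\avg_{Q_k}(\partial_jh)^2+\nu_l\avg_{Q_l}(\partial_jh)^2\big).
\end{align*}
Sum over the pairs, noting that each $k$ has two neighbours in each direction.
\end{proof}

\section{Distributionally-Robust Machine Learning\\ Against Unbounded Poisoning Attacks}\label{sec:main}
Let $\xi_i=(x_i,y_i)\in\R^p$, $i=1,\dots,n$, be independent clean records with law $\PP$ and empirical distribution $\Pn$. The attacker sees them and produces $\tilde\xi_1,\dots,\tilde\xi_n$. The only restriction is that some index set $I$ satisfies
\begin{align}\label{eq:attack}
|I|\ge(1-\beta)n,\qquad\sum_{i\in I}\|\tilde\xi_i-\xi_i\|\le nr,
\end{align}
where $0<\beta\le0.49$ and $r\ge0$. This is the attack model of~\cite{ngs24}. With $r=0$ and $\beta=1.01\alpha$, it contains sampling from $(1-\alpha)\PP+\alpha\QQ$ for every $\QQ$, outside an event of probability $e^{-c\alpha n}$. Our assumption concerns the clean data only.

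\begin{assumption}\label{as:1}
For some $\sigma>0$ and $\tau\ge0$, a clean record can be written as $\xi=\xi^\circ+\Delta$, where $\xi^\circ$ is $\sigma$-Poincar\'e and $\Pr\{\|\Delta\|>\tau+u\}\le3e^{-u/\sigma}$ for all $u\ge0$. The two parts may be dependent.
\end{assumption}

This is weaker than the light-tail assumption of~\cite{farokhi}, under which one can take $\xi^\circ=0$, any $\sigma$, and $\tau=\sigma\log\E^\PP\{e^{\|\xi\|/\sigma}\}$. If the inputs are $\sigma$-Poincar\'e and $\|y\|_2\le\tau$, one can take $\xi^\circ=(x,0)$, however the labels depend on the inputs. The learner knows $\beta,r,\sigma,\tau$, but not the decomposition.

Write $\ell_\theta(\xi)=\ell(\mathfrak M(x;\theta),y)$ for the loss of model $\theta\in\Theta$, and assume that it is $L(\theta)$-Lipschitz in $\xi$. We choose weights from
\begin{align*}
\mathcal W_\epsilon:=\Big\{w\in\R^n:\ \sum_iw_i=1,\ \ 0\le w_i\le\frac1{(1-\epsilon)n}\Big\},
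\end{align*}
set $\Dw:=\sum_iw_i\delta_{\tilde\xi_i}$, and let $\hat\theta_n$ be a minimizer in
\begin{align}\label{eq:train}
\hat J_n:=\inf_{\theta\in\Theta}\Big[\E^{\Dw}\{\ell_\theta\}+\rho L(\theta)\Big].
\end{align}
Uniform weights give the problem in~\cite{farokhi}. Every $w\in\mathcal W_\epsilon$ has $(w_i-1/n)_+\le\epsilon w_i$, and hence $\sum_i|w_i-1/n|\le2\epsilon$.

To construct the weights, fix a sufficiently large universal $C_0$ and put
\begin{gather*}
b:=C_0\big(\tau+\sigma\log(e/\beta)+\sigma\sqrt p\,n^{-1/p}+r/\beta\big),\\
s:=b/\sqrt p,\qquad\eta:=\beta/300,\qquad\epsilon:=\beta+3\eta\le0.495.
\end{gather*}
If $b\ge\sigma\sqrt p$ (the \emph{coarse case}), let $\Lambda:=\{0\}$. Otherwise (the \emph{fine case}), let $\Lambda:=\{k\in s\mathbb Z^p:\|k\|_2\le4\sigma\sqrt p\}$. A Euclidean ball of radius $R$ has volume at most $(R\sqrt{2\pi e/p})^p$. In the fine case, the cubes of side $s$ around $\Lambda$ lie in a ball of radius $4.5\sigma\sqrt p$, so $|\Lambda|\le(19\sigma\sqrt p/b)^p\le(19/C_0)^pn$. Also, $b<\sigma\sqrt p$ forces $\beta\ge e^{-p}$. Therefore, in the fine case,
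\begin{align}\label{eq:size}
p|\Lambda|\le p(19e/C_0)^p\beta n\le\eta n/2.
\end{align}

Given a centre $z\in\R^p$, a \emph{plan} is a nonnegative matrix $(\Pi_{ik})_{i\le n,\,k\in\Lambda}$ whose row sums form a vector in $\mathcal W_\epsilon$ and which has $\Pi_{ik}=0$ whenever $\|\tilde\xi_i-z-k\|>10b$. Let $\mathcal B_z$ be the set of column-sum vectors of plans. We look for a plan $\Pi$ with column sums $a$, vectors $a^k\in\mathcal B_z$ for $k\in\Lambda$, and a vector $\nu\ge a$ on $\Lambda$ with $\sum_k\nu_k\le1+\epsilon$, such that
\begin{align}\label{eq:sdp}
\sum_{k,l\in\Lambda}a_ka^k_l(g_k-g_l)^2\le16A\,\mathcal E_\nu(g)\qquad\text{for all }g\in\R^\Lambda.
\end{align}
The \emph{filter} tries each centre $z\in\{\tilde\xi_1,\dots,\tilde\xi_n\}$ and returns the row sums $w$ of $\Pi$ from any solution. It returns uniform weights if there is none.

If all $a^k$ equal $a$, the left side of~\eqref{eq:sdp} is $2\Var_a(g)$, so~\eqref{eq:sdp} relaxes a Poincar\'e inequality. The extra mass $\nu-a$ can fill the gaps left by deleted records. Letting $a^k$ vary makes the problem convex. Indeed, $a_ka^k$ is the column-sum vector of $a_k$ times a plan, and the constraints on this scaled plan are linear in its entries and $a_k$. Each minimum in $\mathcal E_\nu$ can be replaced by a variable $c_{kl}$ with $0\le c_{kl}\le\nu_k,\nu_l$. Then~\eqref{eq:sdp} is a linear matrix inequality of order $|\Lambda|\le n$. The filter thus runs in time polynomial in $n$ and $p$, and it does not depend on the model class.

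For the analysis, let $\mu:=\E\xi^\circ$. In the fine case, let $K$ be the rounding of the Euclidean projection of $\xi^\circ-\mu$ onto the centred ball of radius $\sigma\sqrt p$. In the coarse case, let $K:=0$. Denote the law of $K$ by $\nu^\circ$, and put $Z:=(\|\xi^\circ-\mu\|_2-\sigma\sqrt p)_+$. The Poincar\'e inequality for the coordinates gives $\E\|\xi^\circ-\mu\|_2\le\sigma\sqrt p$. In both cases, by~\eqref{eq:conc} and Lemma~\ref{lem:round},
\begin{gather}
\|K\|_2\le2\sigma\sqrt p,\quad\|\xi^\circ-\mu-K\|_2\le b+Z,\quad\Pr\{Z>u\}\le3e^{-u/\sigma},\label{eq:K}\\
\Var_{\nu^\circ}(g)\le A\,\mathcal E_{\nu^\circ}(g)\quad\text{for all }g.\label{eq:Kpoinc}
\end{gather}
Attach such a $K_i$ to each clean record independently, and let $\hat\nu:=\frac1n\sum_i\delta_{K_i}$. The next lemma contains all that we need from the randomness of the sample.

\begin{lemma}\label{lem:event}
With probability at least $1-4e^{-\beta n/600}$, the following hold.
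\begin{itemize}
\item[(a)] $\|\xi_i-\mu-K_i\|\le4b$ for all but at most $\eta n$ indices.
\item[(b)] $\sum_k(\hat\nu_k-2\nu^\circ_k)_+\le\eta$ and $\sum_k(\nu^\circ_k/2-\hat\nu_k)_+\le\eta$.
\item[(c)] $\frac1n\sum_i(|f(\xi_i)|-6b)_+\le2\eta b$ for all $f\in\mathbb L$ with $\E f(\xi^\circ)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $Y\ge0$ satisfies $\Pr\{Y>u\}\le9e^{-(b+u)/(2\sigma)}$ for all $u\ge0$. Integrating the tail gives $\E e^{Y/(4\sigma)}\le1+9e^{-b/(2\sigma)}\le1+\eta$. As $b\ge8\sigma$, independent copies of $Y$ obey
\begin{align}\label{eq:chernoff}
\Pr\Big\{\frac1n\sum_iY_i>\eta b\Big\}\le e^{\eta n-\eta nb/(4\sigma)}\le e^{-\eta n}.
\end{align}
By~\eqref{eq:K} and $\tau\le b$, the variable $X:=(\|\xi-\mu-K\|-3b)_+$ is at most $(Z+\|\Delta\|-\tau-b)_+$, so it has the required tail. The event $\frac1n\sum_iX_i\le\eta b$ implies (a).

For $f$ as in (c), define $\psi_f(k):=b\lfloor(|f(\mu+k)|-2b)_+/b\rfloor$ on $\Lambda$. Since $\psi_f(K)\le(|f(\xi^\circ)|+Z-b)_+$, this variable also has the required tail. Moreover, $|f(\mu+k)|\le\|k\|_2+\sigma\sqrt p$. In the coarse case, this gives $\psi_f=0$. In the fine case, it gives $\psi_f/b\le5\sigma\sqrt p/b\le\sqrt p$, so by~\eqref{eq:size} there are at most $(1+\sqrt p)^{|\Lambda|}\le e^{\eta n/2}$ distinct functions $\psi_f$. Apply~\eqref{eq:chernoff} to each of them. Then (c) follows from $|f(\xi_i)|\le6b+X_i+\psi_f(K_i)$.

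Part (b) is trivial in the coarse case. In the fine case, fix $S\subseteq\Lambda$. The bound $\E e^{\pm n\hat\nu(S)}\le\exp(n\nu^\circ(S)(e^{\pm1}-1))$ shows that each of the events $\hat\nu(S)>2\nu^\circ(S)+\eta$ and $\hat\nu(S)<\nu^\circ(S)/2-\eta$ has probability at most $e^{-\eta n}$. There are at most $e^{\eta n/2}$ sets $S$. All the failure probabilities sum to at most $4e^{-\eta n/2}$.
\end{proof}

The remaining arguments are deterministic, so they apply to all attacks at once. We first show that the filter finds a solution.

\begin{lemma}\label{lem:feasible}
On the event of Lemma~\ref{lem:event}, problem~\eqref{eq:sdp} is feasible for some centre $z=\tilde\xi_j$.
\end{lemma}

\begin{proof}
Call $i$ \emph{good} if $i\in I$, $\|\tilde\xi_i-\xi_i\|\le b$, and $\|\xi_i-\mu-K_i\|\le4b$. At most $nr/b\le\eta n$ indices of $I$ fail the second condition, so at most $(\beta+2\eta)n$ indices are not good. Take $z=\tilde\xi_j$ for a good $j$. Every good $i$ then satisfies $\|\tilde\xi_i-z-(K_i-K_j)\|\le10b$. By~\eqref{eq:K}, the shift $k\mapsto k-K_j$ maps the support of $\nu^\circ$ into $\Lambda$. It preserves neighbours, so we suppress it from the notation.

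Let $\nu':=\frac1n\sum_{i\text{ good}}\delta_{K_i}$ and $a':=\min\{\nu',2\nu^\circ\}$. By (b), the total mass $|a'|$ lies in $[1-\epsilon,1]$. Put $a:=a'/|a'|$, so that $a'\le a\le4\nu^\circ$. Dividing $a_k$ equally among the good $i$ with $K_i=k$ gives each record weight at most $1/(n|a'|)$, and so defines a plan. Take $a^k:=a$ and $\nu:=\max\{a,\nu^\circ/2\}$. By (b) again,
\begin{align*}
\sum_k\nu_k-1\le\sum_k(\nu^\circ_k/2-\nu'_k)_+\le\eta+(\beta+2\eta)=\epsilon.
\end{align*}
Finally, \eqref{eq:Kpoinc} gives $2\Var_a(g)\le8\Var_{\nu^\circ}(g)\le8A\,\mathcal E_{\nu^\circ}(g)\le16A\,\mathcal E_\nu(g)$.
\end{proof}

Next, we show that every solution is close to the clean sample. Testing~\eqref{eq:sdp} on a Lipschitz function would give an error of order $\sqrt\beta$. We test it on the upper tail of the function instead. The gradient of the tail is supported on mass $O(\beta)$, which gains a second factor $\sqrt\beta$.

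\begin{lemma}\label{lem:sound}
On the event of Lemma~\ref{lem:event}, every solution of~\eqref{eq:sdp}, for any centre $z$, satisfies $\W(\Dw,\Pn)\le C\beta b$.
\end{lemma}

\begin{proof}
Fix $f\in\mathbb L$, normalized so that $\E f(\xi^\circ)=0$. By (c), $f(\xi_i)>7b$ for at most $2\eta n$ indices. By~\eqref{eq:attack}, $f(\tilde\xi_i)>8b$ for at most $(\beta+3\eta)n=\epsilon n$ indices. Only these records can send mass to $U:=\{k\in\Lambda:f(z+k)>18b\}$. Hence every member of $\mathcal B_z$ gives $U$ mass at most $\epsilon/(1-\epsilon)\le\min\{2\epsilon,0.99\}$. In particular, $\nu(U)\le a(U)+\epsilon\le3\epsilon$.

Let $h:=(f-19b)_+$, and let $g$ be its cube averages from Lemma~\ref{lem:avg}. Each cube lies within distance $b/2$ of its centre, so $h$ vanishes on $Q_k$ for $k\in\Lambda\setminus U$. Keeping only the terms with $l\notin U$ in~\eqref{eq:sdp} and applying Lemma~\ref{lem:avg}, we get
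\begin{align*}
0.01\sum_ka_kg_k^2\le16A\,\mathcal E_\nu(g)\le32As^2\nu(U)\le Cb^2\epsilon,
\end{align*}
because $As^2=s^2+\pi^2\sigma^2\le2b^2$. If $\Pi_{ik}>0$, all of $Q_k$ is within $11b$ of $\tilde\xi_i$, so $(f(\tilde\xi_i)-30b)_+\le g_k$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:tail}
\E^{\Dw}\{(f-30b)_+\}\le\sum_{k\in U}a_kg_k\le\Big(2\epsilon\sum_ka_kg_k^2\Big)^{1/2}\le Cb\epsilon.
\end{align}
Let $\bar f$ be $f$ clipped to $[-30b,30b]$. Passing from $w$ to uniform weights and then undoing the attack gives $\E^{\Dw}\{\bar f\}-\E^{\Pn}\{\bar f\}\le60b(\epsilon+\beta)+r$. Also, $\E^{\Dw}\{f-\bar f\}\le Cb\epsilon$ by~\eqref{eq:tail}, and $\E^{\Pn}\{\bar f-f\}\le2\eta b$ by (c). Add these three bounds, use $r\le\beta b$, and take the supremum over $f$.
\end{proof}

We can now state the guarantee. Let $\zeta$ be any regularization weight that is valid on clean data, in the sense that
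\begin{align}\label{eq:clean}
\Pr\big\{|\E^\PP\{\ell_\theta\}-\E^{\Pn}\{\ell_\theta\}|\le\zeta L(\theta)\text{ for all }\theta\in\Theta\big\}\ge1-\gamma.
\end{align}
A $(1-\gamma)$-confidence bound on $\W(\Pn,\PP)$, such as the one from~\cite{fg} used in~\cite{farokhi}, is valid for every model class.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold. With probability at least $1-4e^{-\beta n/600}$, for every attack satisfying~\eqref{eq:attack}, the weights returned by the filter satisfy
\begin{align}\label{eq:delta}
\W(\Dw,\Pn)\le\delta:=C\Big[r+\beta\big(\tau+\sigma\log(e/\beta)+\sigma\sqrt p\,n^{-1/p}\big)\Big].
\end{align}
If $\rho=\zeta+\delta$ in~\eqref{eq:train}, then, with probability at least $1-\gamma-4e^{-\beta n/600}$,
\begin{align}\label{eq:guarantee}
\E^\PP\{\ell_{\hat\theta_n}\}\le\hat J_n\le\inf_{\theta\in\Theta}\Big[\E^\PP\{\ell_\theta\}+2\rho L(\theta)\Big].
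\end{align}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:event}--\ref{lem:sound} give~\eqref{eq:delta}. Together with~\eqref{eq:clean}, this yields $|\E^\PP\{\ell_\theta\}-\E^{\Dw}\{\ell_\theta\}|\le\rho L(\theta)$ for all $\theta$. The objective in~\eqref{eq:train} therefore lies between $\E^\PP\{\ell_\theta\}$ and $\E^\PP\{\ell_\theta\}+2\rho L(\theta)$ for all $\theta$.
\end{proof}

When $\zeta$ bounds $\W(\Pn,\PP)$, the ball of radius $\rho$ around $\Dw$ contains $\PP$. Hence~\eqref{eq:guarantee} also holds for the distributionally-robust problem over this ball, which improves~\cite[Theorem~1]{farokhi} in the same way.

Suppose that $\PP$ is log-concave with covariance at most the identity. The recently proved Kannan--Lov\'asz--Simonovits conjecture (see~\cite{bkl,bk}) states that isotropic log-concave vectors are $C$-Poincar\'e. A clean record is a linear contraction of such a vector, up to translation. So, for the Euclidean norm,
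\begin{align}\label{eq:logconcave}
\W(\Dw,\PP)\le\W(\Pn,\PP)+C\big(r+\beta\log(e/\beta)+\beta\sqrt p\,n^{-1/p}\big).
\end{align}
The last term is at most $C\beta$ once $n\ge p^{p/2}$. The poisoning cost is then smaller than that of~\cite{pp24} by a factor of order $\sqrt p$. Upper bounds on moments cannot yield this gain. If $\PP$ is standard Gaussian and the poison sits at the origin, the mean is unchanged and every central absolute moment decreases, yet the mixture is at distance about $\beta\sqrt p$ from $\PP$.

\section{Application to Regression}\label{sec:reg}
For a finite-dimensional space of predictors, it suffices to test the Poincar\'e inequality on that space. The lattice is then unnecessary, and far fewer records are needed.

\subsection{Regression with Nonlinear Features}
Let $\mathfrak M(x;\theta)=f_\theta(x):=\theta^\top\phi(x)$, where $\theta\in\Theta\subseteq\R^m$ and $\phi$ is continuously differentiable. Write $\Lip(f_\theta):=\sup_x\|\nabla f_\theta(x)\|_2$. The following replaces Assumption~\ref{as:1} and places no condition on the distribution of the labels.

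\begin{assumption}\label{as:2}
The clean input $x$ is $\sigma$-Poincar\'e. A matrix $H\succeq0$ with $\Lip(f_\theta)\le\|\theta\|_H:=(\theta^\top H\theta)^{1/2}$ for all $\theta\in\R^m$ is known. The loss $\ell(u,y)$ is convex and $1$-Lipschitz in $u$, and $\ell(0,y)$ does not depend on $y$.
\end{assumption}

We take $r=0$ in~\eqref{eq:attack}. An attack is \emph{oblivious} if it preserves the inputs on a set of at least $n/2$ indices that is independent of the clean sample. This includes the mixture attacks of~\cite{farokhi}, adaptive insertions, and adaptive label flipping.

Fix $t\in\{1,2,4,8,\dots\}$ and $\gamma\in(0,1/3)$. Put $N:=m^t+\log(1/\gamma)$ and $\lambda_0:=32\log(m^t/\gamma)/n$, and redefine $\epsilon:=\beta+C_1N/n$, with $C_1\ge1$ from Lemma~\ref{lem:sample} below. We assume $n\ge200C_1N$, so that $\epsilon\le0.495$ and $\lambda_0\le1$. Let $\lambda:=\lambda_0$ against oblivious attacks and $\lambda:=\lambda_0+\beta$ against general attacks. Define the seminorm
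\begin{align*}
G(\theta):=\Big(\frac1n\sum_i\|\nabla f_\theta(\tilde x_i)\|_2^{2t}+\lambda\|\theta\|_H^{2t}\Big)^{1/(2t)}.
\end{align*}
It is computed from the poisoned inputs. Wherever the poison lies,
\begin{align}\label{eq:G}
G(\theta)\le\Lip(f_\theta)+\lambda^{1/(2t)}\|\theta\|_H.
\end{align}

For polynomials in $\theta$, write $q_1\sqsubseteq q_2$ if $q_2-q_1$ is a sum of squares. With $C_2:=4\sqrt{8C_1}$, we look for $w,w^1,\dots,w^n\in\mathcal W_\epsilon$ such that
\begin{align}\label{eq:sdp2}
\sum_{i,j}w_iw^i_j\big(f_\theta(\tilde x_i)-f_\theta(\tilde x_j)\big)^{2t}\sqsubseteq\big(C_2t\sigma G(\theta)\big)^{2t}.
\end{align}
In the variables $w_i$ and $w_iw^i_j$, this is a semidefinite program of size polynomial in $n$ and $m^t$. We then let $\hat\theta_n$ be a minimizer of the convex objective in
\begin{align}\label{eq:train2}
\hat J_n:=\inf_{\theta\in\Theta}\Big[\E^{\Dw}\{\ell_\theta\}+\rho\big(|\E^{\Dw}\{f_\theta\}|+t\sigma G(\theta)\big)\Big].
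\end{align}
Neither step evaluates a Lipschitz constant. We first show that $G$ controls the clean moments.

\begin{lemma}\label{lem:sos}
Let $h_\theta:=f_\theta-\E^\PP\{f_\theta\}$. With probability at least $1-\gamma$,
\begin{align*}
\E^\PP\{h_\theta^{2t}\}\sqsubseteq(2t\sigma)^{2t}\,\E^\PP\{\|\nabla f_\theta\|_2^{2t}\}\sqsubseteq4\big(2t\sigma G(\theta)\big)^{2t}.
\end{align*}
\end{lemma}

\begin{proof}
Write $h=h_\theta$ and $u=\|\nabla f_\theta\|_2^2$. All moments are finite by~\eqref{eq:conc}. The Poincar\'e inequality for the functions $\langle v,(\phi-\E\phi)^{\otimes t}\rangle$ says that a quadratic form in $v$ is positive semidefinite. Substituting $v=\theta^{\otimes t}$ gives
\begin{align}\label{eq:rec}
\E h^{2t}\sqsubseteq(\E h^t)^2+\sigma^2t^2\,\E\{h^{2t-2}u\}.
\end{align}
For $t=1$, this proves the first relation. For $t\ge2$, use the identity
\begin{align*}
(t-1)\alpha_1^t-t\alpha_1^{t-1}\alpha_2+\alpha_2^t=(\alpha_1-\alpha_2)^2\sum_{j=0}^{t-2}(j+1)\alpha_1^j\alpha_2^{t-2-j}
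\end{align*}
with the sums of squares $\alpha_1=h^2$ and $\alpha_2=2\sigma^2t^2u$. It bounds the last term of~\eqref{eq:rec} by $\frac12\E h^{2t}+\frac12(2\sigma^2t^2)^t\E u^t$ in the order $\sqsubseteq$. By induction, $0\sqsubseteq\E h^t\sqsubseteq(t\sigma)^t\E u^{t/2}$, so $(\E h^t)^2\sqsubseteq(t\sigma)^{2t}(\E u^{t/2})^2\sqsubseteq(t\sigma)^{2t}\E u^t$. Thus $\E h^{2t}\sqsubseteq(2+2^t)(t\sigma)^{2t}\E u^t$, and $2+2^t\le4^t$.

For the second relation, let $J(x)$ be the Jacobian of $\phi$, and set $M(x):=(J(x)J(x)^\top)^{\otimes t}\preceq\bar H:=H^{\otimes t}$ and $\Sigma:=\E M+\lambda_0\bar H$. On the range of $\bar H$, the matrices $Y_i:=\Sigma^{-1/2}(M(x_i)+\lambda_0\bar H)\Sigma^{-1/2}$ are positive semidefinite, have identity mean, and have norm at most $R:=2/\lambda_0$. The matrix Chernoff bound~\cite{tropp} states that the average of $n'$ such independent matrices of order $d$ has an eigenvalue below $1/2$ with probability at most $de^{-n'/(8R)}$. For $d\le m^t$ and $n'\ge n/2$, this is at most $\gamma$. So, for a set $I_0$ of at least $n/2$ indices independent of the sample, with probability at least $1-\gamma$,
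\begin{align*}
\E M\preceq\frac4n\sum_{i\in I_0}M(x_i)+2\lambda_0\bar H.
\end{align*}
For an oblivious attack, take $I_0$ from its definition. Otherwise, take all indices and bound each replaced term by $\bar H$. In both cases, $\E M\preceq4(\frac1n\sum_iM(\tilde x_i)+\lambda\bar H)$. Evaluate the two quadratic forms at $\theta^{\otimes t}$.
\end{proof}

The next lemma handles sampling. Part (a) follows the minimax and Gaussian rounding arguments of~\cite{depersin,dkp}. Write $\kappa:=\sqrt{n/N}$, and let $[u]_B$ be $u$ clipped to $[-B,B]$.

\begin{lemma}\label{lem:sample}
Each of the following holds with probability at least $1-\gamma$.
\begin{itemize}
\item[(a)] Some $v\in[0,1]^n$ has $\sum_i(1-v_i)\le C_1N$ and $\frac1n\sum_iv_ih_\theta(x_i)^{2t}\sqsubseteq C_1\E^\PP\{h_\theta^{2t}\}$.
\item[(b)] $\big|(\E^{\Pn}-\E^\PP)\{\ell([f_\theta(x)]_{\kappa S},y)\}\big|\le CS/\kappa$ for all $\theta$ and all $S>\|f_\theta\|_{L^2(\PP)}$.
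\end{itemize}
\end{lemma}

\begin{proof}
We use symmetrization, contraction, and Talagrand's inequality~\cite[Chapters~11--12]{blm}. The last states that, for a separable class of functions with $|g|\le B$ and $\E g^2\le V$, the deviation $D:=\sup_g|(\E^{\Pn}-\E^\PP)\{g\}|$ satisfies, with probability at least $1-\gamma$,
\begin{align}\label{eq:tal}
D\le C\Big(\E D+\sqrt{V\log(1/\gamma)/n}+B\log(1/\gamma)/n\Big).
\end{align}

(a) Let $u_i:=(\phi(x_i)-\E\phi)^{\otimes t}$. After a linear change of coordinates, $u_i\in\R^d$ has identity second-moment matrix, with $d\le N$. Consider the functions $\min\{\langle q,u\rangle^2,\kappa^2\}$ for $\|q\|_2\le1$. They have mean at most one and are $2\kappa$-Lipschitz in $\langle q,u\rangle$, so $\E D\le C\kappa\sqrt{d/n}\le C$. By~\eqref{eq:tal} with $B=V=\kappa^2$, their empirical means are all at most $C$. By scaling,
\begin{align*}
\frac1n\sum_i\min\{\langle q,u_i\rangle^2,\kappa^2\}\le C(1+\|q\|_2^2)\qquad\text{for all }q\in\R^d.
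\end{align*}
Let $M\succeq0$ have trace one, and average over $q\sim\mathcal N(0,M)$. Since $\langle q,u_i\rangle^2\ge u_i^\top Mu_i$ with probability at least $1/4$, we obtain $\frac1n\sum_i\min\{u_i^\top Mu_i,\kappa^2\}\le C_1$. By the minimax theorem, a single $v\in[0,1]^n$ satisfies
\begin{align*}
\frac1n\sum_i\big(v_iu_i^\top Mu_i+(1-v_i)\kappa^2\big)\le C_1
\end{align*}
for all such $M$. Hence $\sum_i(1-v_i)\le C_1N$ and $\frac1n\sum_iv_iu_iu_i^\top\preceq C_1\E\{uu^\top\}$. Return to the original coordinates and evaluate at $\theta^{\otimes t}$.

(b) We may assume that $\ell(0,y)=0$ and that $\phi$ has identity second-moment matrix, in dimension at most $m$. Put $\chi(u,a):=|u-a|-|a|$ and $\chi(u,\pm\infty):=\mp u$. Comparing derivatives shows that $\ell(u,y)=\int_0^1\chi(u,a(y,q))\,\mathrm dq$, where $a(y,q):=\inf\{u:\partial^+_u\ell(u,y)\ge2q-1\}$. With $\vartheta:=\theta/S$ in the unit ball, the functions to be controlled are
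\begin{align*}
\frac1S\ell([f_\theta(x)]_{\kappa S},y)=\int_0^1\chi\big([f_\vartheta(x)]_\kappa,a(y,q)/S\big)\,\mathrm dq.
\end{align*}
Fix $q$ and the sample. Put $a_i:=a(y_i,q)$, $\varrho_i:=\|\phi(x_i)\|_2$, and $R:=(\sum_i\varrho_i^2)^{1/2}$, and discard the zero terms with $\varrho_i=0$. As $|f_\vartheta(x_i)|\le\varrho_i$, replacing $a_i/S$ by $[a_i/S]_{\varrho_i}$ does not change $\chi$. For independent random signs $\omega_i$, contraction gives
\begin{align*}
\E_\omega\sup_{\vartheta,S}\Big|\sum_i\omega_i\chi\big([f_\vartheta(x_i)]_\kappa,a_i/S\big)\Big|\le4R+4\,\E_\omega\sup_{S>0}\Big|\sum_i\omega_i[a_i/S]_{\varrho_i}\Big|.
\end{align*}
Order the indices by decreasing $|a_i|/\varrho_i$. For every $S$, the number $[a_i/S]_{\varrho_i}$ is $\operatorname{sign}(a_i)\varrho_i$ times a factor in $[0,1]$ that is nonincreasing in $i$. By summation by parts, the last supremum is at most $\max_j|\sum_{i\le j}\omega_i\operatorname{sign}(a_i)\varrho_i|$, whose mean is at most $2R$ by Doob's inequality. Integrating over $q$ and using $\E R\le\sqrt{nm}$ gives $\E D\le C\sqrt{m/n}$. Now apply~\eqref{eq:tal} with $B=\kappa$ and $V=1$.
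\end{proof}

These two lemmas give the guarantee for~\eqref{eq:train2}.

\begin{theorem}\label{thm:reg}
Let Assumption~\ref{as:2} hold, let $n\ge200C_1N$, and set
\begin{align*}
\rho=C\bigg(\beta^{1-1/(2t)}+\sqrt{\frac{m^t+\log(1/\gamma)}n}\bigg)
\end{align*}
with $C$ sufficiently large. With probability at least $1-3\gamma$, problem~\eqref{eq:sdp2} is feasible, and every solution gives
\begin{align*}
\E^\PP\{\ell_{\hat\theta_n}\}\le\hat J_n\le\inf_{\theta\in\Theta}\Big[\E^\PP\{\ell_\theta\}+C\rho\big(|\E^\PP\{f_\theta\}|+t\sigma\Lip(f_\theta)+t\sigma\lambda^{\frac1{2t}}\|\theta\|_H\big)\Big].
\end{align*}
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lem:sos} and~\ref{lem:sample}. Write $h_i:=h_\theta(\tilde x_i)$ and $G:=G(\theta)$. Set $v_i$ to zero outside $I$ and normalize. The resulting vector $\bar v$ lies in $\mathcal W_\epsilon$ and satisfies
\begin{align}\label{eq:vbar}
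\sum_i\bar v_ih_i^{2t}\sqsubseteq8C_1(2t\sigma G)^{2t}.
\end{align}
Nonnegative forms in two variables are sums of squares, so $(h_i-h_j)^{2t}\sqsubseteq2^{2t-1}(h_i^{2t}+h_j^{2t})$. Hence $w=w^1=\dots=w^n=\bar v$ solves~\eqref{eq:sdp2}.

Now take any solution. For each $i$, we have $\sum_j\min\{w^i_j,\bar v_j\}\ge2-1/(1-\epsilon)\ge0.01$. Multiply $h_i^{2t}\le4^t((h_i-h_j)^{2t}+h_j^{2t})$ by $w_i\min\{w^i_j,\bar v_j\}$ and sum over $i,j$. By~\eqref{eq:sdp2} and~\eqref{eq:vbar},
\begin{align}\label{eq:mom}
|\E^{\Dw}\{f_\theta\}-\E^\PP\{f_\theta\}|\le\|h_\theta\|_{L^{2t}(\Dw)}\le Ct\sigma G.
\end{align}

Let $\mathbb V:=\frac1n\sum_iv_i\delta_{\xi_i}$. For any $S>C(|\E^\PP\{f_\theta\}|+t\sigma G)$, the $L^{2t}$ and $L^2$ norms of $f_\theta$ under $\PP$, $\mathbb V$, and $\Dw$ are less than $S$. Subtract the constant $\ell(0,y)$ from the loss, so that $|\ell_\theta|\le|f_\theta|$. Clipping $f_\theta$ at $\kappa S$ changes the loss by at most $f_\theta^2/(\kappa S)$, and so changes its integrals under $\PP$ and $\mathbb V$ by at most $S/\kappa$. The integrals of the clipped loss under $\mathbb V$ and $\Pn$ differ by at most $(C_1N/n)\kappa S=C_1S/\kappa$. Together with Lemma~\ref{lem:sample}(b), this gives
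\begin{align*}
\Big|\E^\PP\{\ell_\theta\}-\int\ell_\theta\,\mathrm d\mathbb V\Big|\le CS/\kappa.
\end{align*}
The measure $|\mathbb V-\Dw|$ has mass at most $C_1N/n+2\beta+2\epsilon\le4\epsilon$ and is dominated by $\mathbb V+\Dw$. By H\"older's inequality,
\begin{align*}
\Big|\int\ell_\theta\,\mathrm d\mathbb V-\E^{\Dw}\{\ell_\theta\}\Big|\le C\epsilon^{1-1/(2t)}S\le C\big(\beta^{1-1/(2t)}+1/\kappa\big)S.
\end{align*}
Let $S$ decrease to its lower limit. By~\eqref{eq:mom}, the penalty term in~\eqref{eq:train2} bounds $|\E^\PP\{\ell_\theta\}-\E^{\Dw}\{\ell_\theta\}|$ for all $\theta$. Conclude as in Theorem~\ref{thm:main}, bounding the penalty by~\eqref{eq:G} and~\eqref{eq:mom}.
\end{proof}

Against oblivious attacks, the term involving $H$ vanishes as $n$ grows, so a crude $H$ suffices. By John's theorem, there is an $H$, depending only on $\phi$, with $\|\theta\|_H\le\sqrt m\Lip(f_\theta)$. If such an $H$ is supplied, the term is absorbed as soon as $n\ge32m^t\log(m^t/\gamma)$. The choice $t=1$ then gives the rate $\sqrt\beta+\sqrt{(m+\log(1/\gamma))/n}$. Taking $t$ of order $\log(1/\beta)$ gives a poisoning cost of order $\beta\log(1/\beta)$ with quasi-polynomial resources.

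For comparison, moment-based methods~\cite{ks,ngs24,ldd} can be applied to the vector $\phi(x)$, whose covariance is at most $\sigma^2H$. Their bounds then contain $\|\theta\|_H$ in place of $\Lip(f_\theta)$, which can lose a factor $\sqrt m$ for every admissible $H$. For instance, if the features have disjoint supports and Lipschitz constant one, then $\Lip(f_\theta)=\|\theta\|_\infty$ and $H_{jj}\ge1$. A random sign vector $\theta$ has $\E\|\theta\|_H^2\ge m$ and $\Lip(f_\theta)=1$.

\subsection{Linear and Logistic Regression}
The logistic and hinge losses satisfy Assumption~\ref{as:2}. So does the absolute loss in the form $|u-y|-|y|$, which has the same minimizers and excess loss as $|u-y|$.

For $t=1$, the proof applies the Poincar\'e inequality only to the functions $f_\theta$. For the affine models of~\cite{farokhi}, where $\phi(x)=(x,1)$, it therefore needs only that the covariance of $x$ is at most $\sigma^2$ times the identity. With $H=\operatorname{diag}(1,\dots,1,0)$, the seminorm $G$ is $\sqrt{1+\lambda}$ times the Euclidean norm of the slope. This special case recovers the known $\sqrt\beta$ rate of~\cite{ngs24,ldd} against general attacks.

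\section{Worst-Case Examples}\label{sec:examples}
We show that the poisoning terms in Theorem~\ref{thm:main} cannot be reduced by any method, efficient or not. The norm is Euclidean, and the argument is the classical two-point method of~\cite{dl}.

\begin{theorem}\label{thm:lower}
Fix $n$, $p$, $\sigma>0$, and $\tau\ge0$.
\begin{itemize}
\item[(a)] For each $\alpha\in(0,1/2)$, there is a loss with $L(\theta)\le1$ such that the following holds for every learner. For some $\PP$ satisfying Assumption~\ref{as:1} and some $\QQ$, the excess loss after $n$ draws from $(1-\alpha)\PP+\alpha\QQ$ is at least $\frac\alpha4\max\{\tau,\sigma\log(1/\alpha)\}$ with probability at least $1/2$.
\item[(b)] Let $\PP=\mathcal N(0,\sigma^2I_p)$ and $\beta n\ge1$. For some attack with $r=0$, every estimator $\widehat{\mathbb D}$ has $\E\,\W(\widehat{\mathbb D},\Pn)\ge c\beta\sigma\sqrt p\,n^{-1/p}$.
\end{itemize}
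\end{theorem}

\begin{proof}
(a) We work on the first coordinate axis. Suppose that $\PP_1=(1-\alpha)\PP_0+\alpha\QQ$ and that the means of $\PP_0$ and $\PP_1$ are $\mu-d/2$ and $\mu+d/2$. Both can be poisoned into $\PP_1$. For $\ell_\theta(\xi)=\theta(\xi-\mu)$ with $\theta\in[-1,1]$, the two excess losses are $(1\mp\theta)d/2$. One of them is therefore at least $d/2$ with probability at least $1/2$.

Taking $\PP_0=\delta_0$ and $\QQ=\delta_\tau$ gives $d=\alpha\tau$. Alternatively, let $X$ be standard exponential, which is $2$-Poincar\'e~\cite[Section~4.4]{bgl}. Its law conditioned on $X\le\log(1/\alpha)$ is the law of $X':=-\log(\alpha+(1-\alpha)e^{-X})$. This is a $1$-Lipschitz image of $X$, and $\E X-\E X'=\alpha\log(1/\alpha)/(1-\alpha)$. The laws $\PP_1$ of $\sigma X/2$ and $\PP_0$ of $\sigma X'/2$ thus satisfy Assumption~\ref{as:1} and give $d\ge\frac12\sigma\alpha\log(1/\alpha)$.

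(b) The attacker sets the first $\lfloor\beta n\rfloor$ records to zero. Let $\Pn'$ be obtained from $\Pn$ by redrawing these records. The pairs $(\widehat{\mathbb D},\Pn)$ and $(\widehat{\mathbb D},\Pn')$ have the same law, so $\E\,\W(\widehat{\mathbb D},\Pn)\ge\frac12\E\,\W(\Pn,\Pn')$. By the volume bound of Section~\ref{sec:main}, a ball of radius $R:=\sigma\sqrt{p/e}\,(2n)^{-1/p}$ has $\PP$-mass at most $1/(2n)$. Each erased record is independent of $\Pn'$, so it is at distance at least $R$ from the support of $\Pn'$ with probability at least $1/2$. Using the distance to this support as a test function gives $\E\,\W(\Pn,\Pn')\ge\lfloor\beta n\rfloor R/(2n)$.
\end{proof}

Part (a), with $\alpha=\beta/2$, shows that the terms $\beta\tau$ and $\beta\sigma\log(e/\beta)$ are necessary in~\eqref{eq:guarantee}, and hence in~\eqref{eq:delta}. Part (b) shows that the vanishing term is necessary in~\eqref{eq:delta}. The term $r$ is necessary because the attacker can translate the entire dataset by that distance.

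\section{Conclusions and Future Work}\label{sec:conc}
After a polynomial-time reweighting, Lipschitz regularization certifies the clean loss with a weight that does not depend on the poison distribution. The large-sample cost of poisoning is optimal and depends on the dimension only through $\sigma$ and $\tau$. The method needs upper bounds on these parameters and on the attack budget. If $\W(\QQ,\PP)$ is known to be small, \eqref{eq:old} can still be the better choice. Our constants are large, and we have not tested the programs numerically. Future work could look for faster filters, and for guarantees with polynomially many records when the features are themselves trained.

\end{document}
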